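# Direct-Sum Theorems for Compressing Markov Decision Processes with Independent Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the best $k$-state approximation, in the bisimulation metric, of a Markov decision process made of $n$ independent factors. The factors come from a fixed finite list. Each is communicating, can be left idle, and has rewards that are read off its state. In classical lossy compression, coding independent sources jointly can be much better than coding them separately. We prove that this advantage disappears once the horizon allows enough moves per factor, and that the number of moves needed depends on neither $n$ nor $k$. If the error is averaged over the reward functions of the factors, a product of per-factor models is then within any prescribed $\delta$ of the optimum. If the action selects which factor pays the reward, the least number of states is multiplicative up to a factor $e^{\delta n}$. In the second setting, a smallest model that is accurate at every discount factor must have one coordinate per factor.

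## 1 Introduction

Many Markov decision processes (MDPs) are large because they are assembled from small parts. A system of $n$ components with $q$ states each has $q^n$ states, and a planner needs something smaller. Stochastic bisimulation (Givan et al., 2003) identifies the states that can be merged at no loss. The metric of Ferns, Panangaden and Precup (2004) measures the loss when one goes further. Their paper closes by asking for the $k$-state MDP nearest to a given one, and it names factored MDPs as a target.

Optimal approximations are hard to find. For labeled Markov chains the threshold problem is NP-hard (Bacci et al., 2017), as is a related quotient problem (Kiefer & Tang, 2021). For a composite system, the usual course is to approximate each component separately. Compositional bounds (Desharnais et al., 2004; Bacci et al., 2013) show that this is safe, but they do not say how much better an unrestricted model could be.

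Information theory suggests that it could be much better. Suppose $n$ bits are to be stored in $n/2$ bits. Keeping half of them gives average error $1/4$, whereas a joint code gives about $0.11$ (Shannon, 1959). Rate-distortion ideas have accordingly been applied to abstraction (Abel et al., 2019; Arumugam & Van Roy, 2022; Rosas, 2026), with an information cost in place of the number of states.

We show that the gain from joint coding vanishes at long horizons. We consider independent, possibly stochastic factors from a fixed finite list. Each factor is communicating, has an idle move, and has rewards that are read off its state. The competing model may be any finite MDP, and need not be an aggregation. There are three results.

1. When one model must serve the reward functions of all the factors, its average error is at least that of a product model with no more states, minus $\delta$. This gives a rate-distortion formula in terms of a single factor.
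2. When the action selects the factor that pays, the number of states needed for accuracy $\varepsilon$ is a product of per-factor integers, up to a factor $e^{\delta n}$.
3. In the latter setting, the states of any smallest model that is $\varepsilon$-accurate at all discount factors form a Cartesian product. A move on one factor changes only its own coordinate. Thus minimality forces a property close to disentanglement in the sense of Higgins et al. (2018).

The first two results require enough moves per factor within the horizon. The main difficulty is to make this requirement independent of $n$. When all factors can move at once, the horizon is then a constant, while the model has exponentially many states and need not come near equilibrium.

The closest precedents we know lie outside MDP theory. Ancheta (1978) showed that linear encoders for fair bits do no better than discarding bits. Li, Nguyen and Woodruff (2014) reduced streaming algorithms for additive updates to linear sketches by passing to terminal components of an automaton, a device that we use for the third result. Direct-sum arguments bound the memory for many approximate counters up to constant factors (Aden-Ali et al., 2022), and Wu, Wang and Deng (2026) separate working memory from one-time compression in mean estimation. Our theorems assume no algebraic structure and identify the limiting rate exactly.

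Section 2 states the two approximation problems. Section 3 describes the models of a single factor, and section 4 proves the direct-sum inequality. Section 5 derives the three results from it. Section 6 works out two examples, and section 7 lists what remains open.

## 2 Background

Take two finite MDPs with the same actions, with transitions $P,Q$ and rewards $r,\rho$ in $[0,1]$. For a function $f$ on pairs of states, let $W_f(\mu,\nu)$ be the least expectation of $f$ over couplings of $\mu$ and $\nu$. For $\gamma\in(0,1)$, the *bisimulation distance* is the least solution of

$$d(x,z)=\max_\alpha\Big((1-\gamma)|r^\alpha_x-\rho^\alpha_z|+\gamma W_d(P^\alpha_x,Q^\alpha_z)\Big).\tag{1}$$

This is the metric $d_{fix}$ of Ferns et al. (2004) on the disjoint union, with $c_R=1-\gamma$ and $c_T=\gamma$. It is at most 1, and it bounds $(1-\gamma)|V^*(x)-V^*(z)|$. It lies below every nonnegative *prefixed point*, meaning a function that is not increased by the right side of (1).

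We use two consequences of (1). First, for every action $\alpha$,

$$W_d(P^\alpha_x,Q^\alpha_z)\le d(x,z)+(1-\gamma).\tag{2}$$

Second, suppose that $\alpha$ leaves $x$ fixed. Let $\bar\rho^\alpha_z$ be $1-\gamma$ times the discounted return from repeating $\alpha$ at $z$. Iterating (1) gives

$$|r^\alpha_x-\bar\rho^\alpha_z|\le d(x,z).\tag{3}$$

Fix a finite set $B$ of *readouts*. Throughout, $\|\cdot\|$ is the maximum norm, and logarithms are natural unless stated otherwise.

**Definition 2.1.** A *factor* has finite sets $S$ of states and $A$ of moves, transition laws $P^a_s$, and reward vectors $r(s)\in[0,1]^B$. It must have an *idle* move $0$, which leaves every state fixed. It must also be *communicating*: every state can be reached from every other with positive probability under some sequence of moves.

An action consists of a move and a readout $b$, and it pays $r(s)(b)$. Ordinary state rewards are the case $|B|=1$.

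**Definition 2.2.** The *product* of factors $M_1,\dots,M_n$ with *budget* $m\in\{1,\dots,n\}$ has states $x\in\prod_iS_i$. Its joint moves $\mathbf a=(a_1,\dots,a_n)$ have at most $m$ non-idle entries, and the factors make their transitions independently. The *horizon per factor* is

$$\lambda=\frac{m}{n(1-\gamma)}.$$

Budget $n$ gives parallel control and budget 1 gives interleaving. We attach rewards in two ways.

**The shared-model problem.** Task $i$ is the MDP in which action $(\mathbf a,b)$ pays $r_i(x_i)(b)$. A model $N$ has one finite state set $Z$, one transition function, and a reward function in $[0,1]$ for each task. With $d_i$ the distance for task $i$, put

$$\mathrm{err}_\gamma(N)=\max_x\min_z\frac1n\sum_i d_i(x,z),\qquad \mathrm{OPT}_\gamma(k)=\inf_{|Z|\le k}\mathrm{err}_\gamma(N).$$

**The selection problem.** There is a single MDP, in which action $(\mathbf a,i,b)$ pays $r_i(x_i)(b)$. A model $N$ is any finite MDP with these actions and rewards in $[0,1]$, and $\mathrm{dist}_\gamma(N)=\max_x\min_z d(x,z)$.

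In either problem, a *product model* has state set $\prod_iU_i$, and its coordinates move independently. The transition of coordinate $i$ depends only on that coordinate and $a_i$. The reward for factor $i$ depends only on that coordinate and $b$.

## 3 Error Profiles

We describe a model state by the error it would incur against each state of a factor. A *profile* is a vector $u\in[0,1]^S$, and its *level* is $e(u)=\min_su(s)$. Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to each coordinate.

For a finitely supported distribution $\nu$ on profiles, let

$$(T^a\nu)(s)=\min\mathbb E\,u(s'),$$

where the minimum is over couplings of $s'\sim P^a_s$ and $u\sim\nu$. Then $T^0\nu$ is the mean of $\nu$, and $T^a\nu\ge\mathbb E_\nu e(u)$ for every $a$.

**Definition 3.1.** A finite nonempty set $U$ of profiles is *$\theta$-closed* if for each $u\in U$ and $a\in A$ some distribution $\nu$ on $U$ satisfies $T^a\nu\le u+\theta$. It is *closed* if it is $0$-closed. Its level $e(U)$ is the least level of a member.

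Call $u$ *admissible* if some $\rho(u)\in[0,1]^B$ satisfies $\|r(s)-\rho(u)\|\le u(s)$ for all $s$. For $\varepsilon\in[0,1]$, call $u$ *$\varepsilon$-safe* if it is $\{0,1\}$-valued, has level 0, and some $\rho(u)\in[0,1]^B$ satisfies $\|r(s)-\rho(u)\|\le\varepsilon$ whenever $u(s)=0$. Define:

- $D(M,k)$, the least level of a closed set of at most $k$ admissible profiles;
- $\kappa(M,\varepsilon)$, the least size of a closed set of $\varepsilon$-safe profiles.

The first minimum exists by compactness. The profiles that equal 0 at one state and 1 elsewhere form a closed set. Hence $D(M,k)=0$ for $k\ge|S|$, and $\kappa(M,\varepsilon)\le|S|$. For deterministic factors, $\kappa$ is the size of a smallest closed cover in the sense of Paull and Unger (1959).

**Lemma 3.2.** *Let $U_i$ be a closed set for $M_i$, for each $i$. If all the profiles are admissible, there is a product model on $\prod_iU_i$ with $\mathrm{err}_\gamma\le\frac1n\sum_ie(U_i)$ for all $\gamma$. If all are $\varepsilon$-safe, there is one with $\mathrm{dist}_\gamma\le\varepsilon$ for all $\gamma$.*

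*Proof.* By closedness, $f(s)=\min_{u\in U_i}u(s)$ satisfies $f(s)\ge\sum_{s'}P^a_{ss'}f(s')$ for every $a$. No transition can therefore leave the set where $f$ is minimal. Since $M_i$ is communicating, $f$ is the constant $e(U_i)$.

Use the distributions $\nu$ of Definition 3.1 as transitions and the vectors $\rho(u)$ as rewards. Couple each factor with its coordinate optimally, and independently of the others. In the first case, $(x,u)\mapsto u_i(x_i)$ is a prefixed point for task $i$. In the second, a prefixed point is the function equal to $\varepsilon$ when all $u_i(x_i)$ vanish, and to 1 otherwise. □

**Lemma 3.3.** *Fix a factor $M$, $\delta>0$ and $\varepsilon\in[0,1]$. For all small enough $\theta>0$, every $\theta$-closed set $U$ has these properties.*

*(a) If its members are admissible, then $D(M,|U|)\le e(U)+\delta$.*

*(b) If $e(U)\le\theta$, and for each $u\in U$ the set $\{r(s):u(s)<1\}$ lies in a ball of radius $\varepsilon+\theta$, then $\kappa(M,\varepsilon)\le|U|$.*

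*Proof.* Both claims are immediate when $|U|\ge|S|$. If one fails for arbitrarily small $\theta$, take counterexamples of a common size with $\theta\to0$. Pass to a subsequence along which the profiles, reward vectors, weights and couplings converge. The limit is a closed set of no greater size. For (a), this contradicts the definition of $D$.

For (b), keep the limit profiles of level 0, of which there is at least one, and raise their positive entries to 1. The results are $\varepsilon$-safe. If $u(s)=0$, the coupling for $(u,a,s)$ is supported on pairs with $u'(s')=0$. The new set is therefore closed, which contradicts the definition of $\kappa$. □

If a set has no nearly closed subset, a controller can drive the model out of it. The next lemma expresses this through a potential that idling cannot increase on average.

**Lemma 3.4.** *Let $0<\theta<1$ and $c=(\theta/16)^q$. Let $U$ be a set of at most $q$ profiles with no $\theta$-closed subset. There is a concave nondecreasing function $g:[0,\infty)^S\to[0,1]$ such that:*

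*(a) $g(u+\tau)\le g(u)+\tau$ for all $\tau\ge0$;*

*(b) each profile $u$ within $\theta/4$ of a member of $U$ has a move $a$ for which $T^a\nu\le u+\theta/4$ implies $\mathbb E_\nu g\le g(u)-c$.*

*Proof.* See the first appendix.

## 4 A Direct-Sum Inequality

We retain only the following information about a model of the product.

**Definition 4.1.** An *$\eta$-code* is a finite set $Z$ with transition laws $Q^{\mathbf a}_z$ and maps $\varphi_i:Z\to[0,1]^{S_i}$ such that, for all $i$, $z$ and joint moves $\mathbf a$,

$$T^{a_i}(\varphi_iQ^{\mathbf a}_z)\le\varphi_i(z)+\eta m/n.\tag{4}$$

Here $\varphi_iQ^{\mathbf a}_z$ is the law of $\varphi_i(z')$ for $z'\sim Q^{\mathbf a}_z$.

**Lemma 4.2.** *If $f\ge0$ satisfies $W_f(P^{\mathbf a}_x,Q^{\mathbf a}_z)\le f(x,z)+\eta m/n$ everywhere, then (4) holds for*

$$\varphi_i(z)(s)=\min\{1,\ \min_{x:\,x_i=s}f(x,z)\}.$$

*Proof.* If $\varphi_i(z)(s)=1$ there is nothing to show. Otherwise take a minimizing $x$ and an optimal coupling $(x',z')$. Then $(x'_i,\varphi_i(z'))$ is a coupling of the required kind, and $\varphi_i(z')(x'_i)\le f(x',z')$. □

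For the rest of this section, fix $q\ge2$, $\theta\in(0,1)$ and $c=(\theta/16)^q$. Fix also an $\eta$-code with $\eta\le\theta/4$, for factors with at most $q$ states. Write $e_i(z)=e(\varphi_i(z))$.

Let $z^*$ minimize $\sum_i\big(e_i(z)-\frac\theta2e_i(z)^2\big)$, and put $\varepsilon_i=e_i(z^*)$. Then

$$\sum_i\varepsilon_i\le(1+\theta)\min_z\sum_ie_i(z).\tag{5}$$

Call $u\in\varphi_i(Z)$ *accurate* if $e(u)\le\varepsilon_i+\theta$. Let $k_i$ be the least size of a $\theta$-closed set of accurate profiles in $\varphi_i(Z)$. If there is none of size below $q$, let $k_i=q$.

We will show that $|Z|$ is nearly as large as $\prod_ik_i$. The factors are treated in groups. Each group is driven to profiles that carry about $\log k_i$ nats per factor, and is idle from then on. The model can still alter the profiles of idle factors, so we first need a way to hold them in place.

### 4.1 Barriers

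For $F\subseteq\{1,\dots,n\}$, an *$(F,\zeta)$-barrier* is a function $\Lambda$ on $Z$ with minimum 0 such that

$$\mathbb E_{z'\sim Q^{\mathbf a}_z}\Lambda(z')\le\Lambda(z)+\zeta m$$

for every $z$ and every $\mathbf a$ that is idle on $F$.

By (4), no move raises the expectation of $e_i$ by more than $\eta m/n$. Expanding the quadratic minimized by $z^*$ gives

$$\Lambda_0(z):=\sum_i(1-\theta\varepsilon_i)(e_i(z)-\varepsilon_i)\ \ge\ \frac\theta2\sum_i(e_i(z)-\varepsilon_i)^2.\tag{6}$$

Hence $\Lambda_0$ is an $(\emptyset,\eta)$-barrier.

To measure information we round profiles at random. The *rounding* of $u$ is the vector with entries $\lfloor8u(s)/\theta+\xi_s\rfloor$, where the $\xi_s$ are independent and uniform on $[0,1)$. Let $K_u$ be its law. It lives on an alphabet of size at most $\sigma=(\lceil8/\theta\rceil+1)^q$. If the supports of $K_u$ and $K_{u'}$ meet, then $\|u-u'\|\le\theta/4$. With the same $\xi$, the roundings of $u$ and $u'$ differ with probability at most $8\|u-u'\|_1/\theta$.

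**Lemma 4.3.** *Let $\Lambda$ be an $(F,\zeta)$-barrier, let $G$ be a set of factors disjoint from $F$, and let $w\ge2$. Put $\zeta'=w\zeta+2\eta$. There is a random state $z^\circ$, and for each of its values an $(F\cup G,\zeta')$-barrier $\Lambda'$, such that the following hold with $u_i=\varphi_i(z^\circ)$ and $Y_i\sim K_{u_i}$:*

*(a) $\Lambda'(z)\ge\frac{c}{2q}\sum_{i\in G}\|\varphi_i(z)-u_i\|_2^2$ for all $z$;*

*(b) $w\Lambda(z)\le\Lambda'(z)+2|G|$ for all $z$;*

*(c) $\displaystyle\sum_{i\in G}\big(I(u_i;Y_i)+\Pr[u_i\text{ is not accurate}]\log q\big)\ge\sum_{i\in G}\log k_i-\frac{2\zeta'n}{c}\log q$.*

*Proof.* Fix distributions $p=(p_i)_{i\in G}$ of full support on the rounding alphabets. Call $u\in\varphi_i(Z)$ *cheap* if it is accurate and $\mathrm{KL}(K_u\|p_i)<\log k_i$. For cheap $u$, the support of $K_u$ has $p_i$-mass greater than $1/k_i$. A maximal family of cheap profiles with disjoint supports therefore has fewer than $k_i$ members, and so it has no $\theta$-closed subset. Every cheap profile is within $\theta/4$ of this family. Let $g_i$ be the function that Lemma 3.4 provides for it.

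Put $\psi(u)=\sum_s(2u(s)-u(s)^2)$. On profiles, $\psi$ is concave, has values in $[0,q]$, and has partial derivatives in $[0,2]$. Let $z^p$ minimize

$$\Phi(z)=w\Lambda(z)+\sum_{i\in G}\Big(g_i+\frac c{2q}\psi\Big)(\varphi_i(z)).$$

Let $C$ be the set of $i\in G$ for which $\varphi_i(z^p)$ is cheap. At $z^p$, apply the moves of Lemma 3.4(b) to $\min(m,|C|)\ge m|C|/n$ members of $C$, and leave all other factors idle. The term of each moved factor falls by at least $c/2$ in expectation. By (4) and Jensen's inequality, the term of each idle factor rises by at most $2\eta m/n$. Since $z^p$ is a minimizer,

$$0\le w\zeta m+2\eta m-\frac c2\cdot\frac{m|C|}n,\qquad\text{so}\qquad|C|\le\frac{2\zeta'n}c.\tag{7}$$

Define

$$\Lambda'(z)=\Phi(z)-\Phi(z^p)+\frac c{2q}\sum_{i\in G}\|\varphi_i(z)-\varphi_i(z^p)\|_2^2.$$

This function vanishes at $z^p$ and satisfies (a). It satisfies (b) because $\Phi\ge w\Lambda$, while evaluating $\Phi$ at a zero of $\Lambda$ shows that $\Phi(z^p)\le2|G|$. The added squares cancel the quadratic part of $\psi$ and leave an affine function with coefficients in $[0,2]$. Under a move idle on $F\cup G$, the term of each factor in $G$ thus rises by at most $2\eta m/n$ in expectation. So $\Lambda'$ is an $(F\cup G,\zeta')$-barrier.

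Let $Z'$ be the set of all states $z^p$, and fix one such barrier for each member. For $z\in Z'$, the function

$$J_z(p)=\sum_{i\in G}\Big(\mathrm{KL}(K_{\varphi_i(z)}\|p_i)+\mathbf 1[\varphi_i(z)\text{ is not accurate}]\log q\Big)$$

is convex in $p$. By (7), $\max_{z\in Z'}J_z(p)$ is at least the right side of (c), for every $p$. If the maximum of finitely many convex functions on a convex set has a given lower bound, so does some convex combination of them (Fan et al., 1957). Draw $z^\circ$ according to such a combination. Then (c) follows from $\inf_{p_i}\mathbb E\,\mathrm{KL}(K_{u_i}\|p_i)=I(u_i;Y_i)$. □

### 4.2 Adding Up the Information

Lemma 4.3 bounds the information in each factor separately. These amounts need not add up, since a model could code the members of a group jointly. We prevent this by choosing the groups at random. The state reached then depends on the groups, so the next lemma must allow arbitrary dependence.

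**Lemma 4.4.** *For all $\sigma\ge2$ and $\delta>0$ there is an integer $L$ with the following property. For any $n$, let $t$ be uniform on $\{1,\dots,L\}^n$. Let $Y=(Y_1,\dots,Y_n)$ have any joint distribution with $t$, each $Y_i$ taking at most $\sigma$ values. Then*

$$\sum_iH\big(Y_i\mid t,(Y_l)_{l:\,t_l<t_i}\big)\le H(Y)+\delta n.$$

*Proof.* See the second appendix.

When $Y$ is independent of $t$, this is a form of the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012).

We also need a standard continuity bound (see Winter, 2016). If $Y$ takes at most $\sigma$ values, and two laws of $(Y,X)$ are within total variation distance $\pi$, then their values of $H(Y\mid X)$ differ by at most

$$\omega(\pi)=(2+\log\sigma)\sqrt\pi.\tag{8}$$

To see this, write both laws as mixtures with a common component of weight $1-\pi$. The other component contributes at most $\pi\log\sigma$, and the indicator of the component has entropy at most $2\sqrt\pi$.

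**Theorem 4.5.** *There is $\eta_0>0$, depending only on $q$ and $\theta$, such that every $\eta$-code with $\eta\le\eta_0$ satisfies*

$$\prod_ik_i\le e^{\theta n}|Z|.$$

*Proof.* Take $L$ from Lemma 4.4 with $\delta=\theta/3$. Choose $\beta>0$ with $\beta\log q+2\omega(\beta)\le\theta/3$.

Draw $t$ uniformly and put $G_j=\{i:t_i=j\}$. Starting from $\Lambda_0$, apply Lemma 4.3 to $G_1,\dots,G_L$ in turn, with a constant $w$ chosen below. This produces random states $z_1,\dots,z_L$ and barriers $\Lambda_1,\dots,\Lambda_L$, with parameters $\zeta_0=\eta$ and $\zeta_j=w\zeta_{j-1}+2\eta$. Put $u_i=\varphi_i(z_{t_i})$, and let $\hat z$ be a zero of $\Lambda_L$.

Summing part (b) over the groups gives

$$\sum_{j=0}^L\Lambda_j(\hat z)\le\frac{2n}{w-1}.$$

By part (a) and (6),

$$\frac1n\sum_i\|\varphi_i(\hat z)-u_i\|_2^2\le\frac{4q}{c(w-1)},\qquad\frac1n\sum_i(e_i(\hat z)-\varepsilon_i)^2\le\frac4{\theta(w-1)}.$$

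We can thus fix $w$, depending only on $q$ and $\theta$, so that in every outcome at most $\beta n$ of the $u_i$ are inaccurate and $\sum_i\|\varphi_i(\hat z)-u_i\|_1\le\beta\theta n/8$.

Let $Y_i$ and $Y_i'$ be the roundings of $u_i$ and $\varphi_i(\hat z)$. Use the same noise for both, and fresh independent noise for each $i$. The probabilities $\pi_i=\Pr[Y_i\ne Y_i']$ sum to at most $\beta n$.

Given $t$ and $z_1,\dots,z_{t_i-1}$, the roundings in earlier groups are independent of $Y_i$. Hence

$$H\big(Y_i\mid t,(Y_l)_{t_l<t_i}\big)\ge H(Y_i\mid t,z_1,\dots,z_{t_i-1})=I(u_i;Y_i\mid t,z_1,\dots,z_{t_i-1})+H(Y_i\mid u_i).$$

Sum over $i$, and apply Lemma 4.4 on the left and part (c) on the right:

$$H(Y)+\frac{\theta n}3\ge\sum_i\log k_i+\sum_iH(Y_i\mid u_i)-\beta n\log q-\frac{2n\log q}c\sum_{j=1}^L\zeta_j.\tag{9}$$

In the other direction, $H(Y)\le\log|Z|+\sum_iH(Y_i\mid\hat z)$. Two uses of (8) give

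$$H(Y_i\mid\hat z)\le H(Y_i'\mid\hat z)+\omega(\pi_i)=H(Y_i'\mid\hat z,u_i)+\omega(\pi_i)\le H(Y_i\mid u_i)+2\omega(\pi_i).$$

Substituting in (9) and using the concavity of $\omega$, we obtain

$$\sum_i\log k_i\le\log|Z|+\frac{2\theta n}3+\frac{2n\log q}c\sum_{j=1}^L\zeta_j.$$

The last sum is $\eta$ times a constant determined by $w$ and $L$. For small $\eta$ the last term is at most $\theta n/3$. □

## 5 Optimal Models

Fix a finite set $\mathcal M$ of factors, each with at most $q$ states, where $q\ge2$. All products below have their factors in $\mathcal M$. Put

$$D^*(k)=\min\Big\{\frac1n\sum_iD(M_i,k_i):\ \prod_ik_i\le k\Big\},$$

where the minimum is over positive integers $k_i$.

**Theorem 5.1.** *For each $\delta>0$ there is $\lambda_0=\lambda_0(\mathcal M,\delta)$ such that, in the shared-model problem,*

$$D^*(k)-\delta\le\mathrm{OPT}_\gamma(k)\le D^*(k)$$

*for all $n$, $m$, $k$ and $\gamma$ with $\lambda\ge\lambda_0$. A product model that does not depend on $\gamma$ achieves the upper bound.*

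*Proof.* The upper bound is Lemma 3.2. For the lower bound, put $n_0=\lceil4/\delta\rceil$. Choose $\theta\le\delta/8$ so small that $e^{\theta n_0}<1+q^{-n_0}$, and that Lemma 3.3(a) holds with $\delta/4$ for every factor in $\mathcal M$. Let $\lambda_0=1/\eta_0(q,\theta)$.

Let $N$ have at most $k$ states. Fix any readout to define $Q^{\mathbf a}$, and obtain $\varphi_i$ from $d_i$ by Lemma 4.2. By (2) this is a $(1/\lambda)$-code. By (3), applied to the all-idle move with each readout, its profiles are admissible. Also $\min_z\sum_ie_i(z)\le n\,\mathrm{err}_\gamma(N)$.

The integers $k_i$ of section 4 satisfy $D(M_i,k_i)\le\varepsilon_i+\theta+\delta/4$. This follows from Lemma 3.3(a) if $k_i<q$, and from $D(M_i,q)=0$ otherwise. By (5) and Theorem 4.5,

$$\frac1n\sum_iD(M_i,k_i)\le\mathrm{err}_\gamma(N)+2\theta+\frac\delta4,\qquad\prod_ik_i\le e^{\theta n}k.$$

If $n<n_0$, then $\prod_ik_i$ is an integer no larger than $q^{n_0}$, and the choice of $\theta$ forces $\prod_ik_i\le k$. If $n\ge n_0$, replace $\lceil2\theta n\rceil$ of the values $k_i\ge2$ by 1, or all of them if there are fewer. The product is then at most $k$, and the average grows by at most $2\theta+\delta/4$. In both cases $D^*(k)\le\mathrm{err}_\gamma(N)+\delta$. □

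The case $n=1$ shows that $D(M,k)$ is the limit, as $\gamma\to1$, of the error of the best $k$-state approximation of $M$. The theorem thus reduces the problem for the product to the same problem for its factors. Given the optimal closed sets for the factors in $\mathcal M$, it remains to decide how many factors of each type receive each size up to $q$. There are only polynomially many choices in $n$.

**Corollary 5.2.** *Let every factor equal $M$, and let $\check D$ be the lower convex envelope of the points $(\log k,D(M,k))$, $k\ge1$. For each $R\ge0$,*

$$\mathrm{OPT}_\gamma(\lfloor e^{Rn}\rfloor)\to\check D(R)$$

*as $n\to\infty$ and $\lambda\to\infty$, at any relative speed.*

*Proof.* The envelope is convex and nonincreasing, so $D^*(\lfloor e^{Rn}\rfloor)\ge\check D(R)$. Dividing the factors between two sizes gives $D^*(\lfloor e^{Rn}\rfloor)\le\check D(R)+1/n$. □

For the selection problem, fix $\varepsilon\in[0,1]$, and write $\kappa_i=\kappa(M_i,\varepsilon)$ and $\kappa=\prod_i\kappa_i$.

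**Theorem 5.3.** *In the selection problem, some product model with $\kappa$ states has $\mathrm{dist}_\gamma\le\varepsilon$ for every $\gamma$. Conversely, for each $\delta>0$ there is $\lambda_0=\lambda_0(\mathcal M,\varepsilon,\delta)$ such that, if $\lambda\ge\lambda_0$, every model with $d(x,z)\le\varepsilon$ for even one pair $(x,z)$ has at least $e^{-\delta n}\kappa$ states.*

*Proof.* The first claim is Lemma 3.2. Choose $\theta\le\delta$ so small that Lemma 3.3(b) holds throughout $\mathcal M$, and let $\lambda_0=1/(\theta\eta_0(q,\theta))$.

Fix any selector and readout to define $Q^{\mathbf a}$. Apply Lemma 4.2 to $f=(d-\min d)/\theta$. By (2), the result is a $1/(\theta\lambda)$-code. At a pair minimizing $d$, all the levels $e_i(z)$ vanish, so every $\varepsilon_i$ is 0 by (5).

If $\varphi_i(z)(s)<1$, then $d(x,z)<\varepsilon+\theta$ for some $x$ with $x_i=s$. By (3), $r_i(s)$ is then within $\varepsilon+\theta$ of a vector that depends only on $i$ and $z$. Lemma 3.3(b) and the bound $\kappa_i\le q$ give $k_i\ge\kappa_i$. Now apply Theorem 4.5. □

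For a fixed product we can choose $\delta$ with $e^{-\delta n}\kappa>\kappa-1$. The least number of states is therefore exactly $\kappa$ for all $\gamma$ close enough to 1.

The lower bounds in Theorems 5.1 and 5.3 persist if further actions are added, including actions that make the factors interact. The reason is that deleting an action from both MDPs cannot increase $d$.

**Theorem 5.4.** *In the selection problem, suppose $N$ has exactly $\kappa$ states and $\mathrm{dist}_\gamma(N)\le\varepsilon$ for every $\gamma$. Then there are closed sets $U_i$ of $\varepsilon$-safe profiles, with $|U_i|=\kappa_i$, and a bijection*

$$(\varphi_1,\dots,\varphi_n):Z\to U_1\times\dots\times U_n$$

*that satisfies (4) with $\eta=0$ for every action. No action with $a_i=0$ changes $\varphi_i$.*

*Proof.* Let $\gamma\to1$ along a sequence on which $d$ and the numbers $\bar\rho$ in (3) converge. Let $\mathcal R$ be the set of pairs at which the limiting distance is minimal. The minimum is at most $\varepsilon$. By (2), for each pair in $\mathcal R$ and each action, some coupling of the transitions is supported on $\mathcal R$. In particular, no action leaves the projection $Z_0$ of $\mathcal R$ to $Z$.

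Apply Lemma 4.2 to the indicator of the complement of $\mathcal R$. The resulting maps satisfy (4) with $\eta=0$, and by (3) their values on $Z_0$ are $\varepsilon$-safe. Since they are $\{0,1\}$-valued, (4) gives $\varphi_i(z')\le\varphi_i(z)$ along every possible transition with $a_i=0$.

We claim that if a nonempty $Z'\subseteq Z_0$ is invariant under the actions idle on $F$, then $(\varphi_i)_{i\notin F}$ takes at least $\prod_{i\notin F}\kappa_i$ values on $Z'$. We use induction on the number of factors outside $F$, the case of none being trivial.

Pick $i\notin F$, and consider the graph on $Z'$ of possible transitions under actions idle on $F\cup\{i\}$. On each bottom strongly connected component, $\varphi_i$ is constant. Let $U_i$ be the set of these constants. Every state of $Z'$ can reach a bottom component, so its profile is at least some member of $U_i$. Apply (4) to a move on factor $i$ alone, and replace each successor profile by such a member. This shows that $U_i$ is closed, so $|U_i|\ge\kappa_i$. Applying the induction hypothesis to each bottom component proves the claim.

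Now take $F=\emptyset$ and $Z'=Z_0$, and let $i$ be arbitrary. The bottom components already contain $|U_i|\kappa/\kappa_i\ge|Z|$ states with distinct tuples of profiles. Hence $|U_i|=\kappa_i$, the bottom components cover $Z$, and the tuple determines the state. It follows that $\varphi_i(Z)=U_i$, and that $\varphi_i$ is unchanged when $a_i=0$. The injection into $\prod_iU_i$ is a bijection because both sets have $\kappa$ elements. □

## 6 Illustration

A *switch* has states 0 and 1, reward $r(s)=s$, and three moves: idle, write 0 and write 1. An admissible profile satisfies $u(0)+u(1)\ge1$, and a closed singleton must be constant. So $D(M,1)=1/2$ and $D(M,2)=0$. For switches, a direct argument gives an explicit rate of convergence.

**Proposition 6.1.** *For $n$ switches, let $k=2^{Rn}$, where $Rn$ is an integer in $[0,n]$. If $\lambda\ge1$, then*

$$\frac{1-R}2-\frac5{\sqrt\lambda}\le\mathrm{OPT}_\gamma(k)\le\frac{1-R}2.$$

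*Proof.* The upper bound is Lemma 3.2. For the lower bound, take the code built from a model $N$ in the proof of Theorem 5.1. Start from a pair with $\frac1n\sum_i\varphi_i(z)(x_i)\le\mathrm{err}_\gamma(N)$. By (4), this average rises by at most $1-\gamma$ per step in expectation, under any policy.

We play $\ell$ rounds of $\lceil n/m\rceil$ steps. At first all switches are *live*. In each round, write a fresh uniform vector $X$ on the live switches. Then draw a conditionally independent copy $X'$ of $X$, given the earlier rounds and the model state now reached. Retire the switches where $X$ and $X'$ differ, and never move them again.

The later model states are unaffected by exchanging $X$ and $X'$. Conditionally on its retirement, a switch therefore has expected final value $\varphi_i(z)(x_i)$ at least $1/2$.

Suppose the expected number of live switches before a round is $(R+\Delta)n$ with $\Delta>0$. The model state carries at most $Rn$ bits, so $X$ has conditional entropy at least $\Delta n$ bits. Thus $\mathbb E\sum_ih_2(p_i)\ge\Delta n$, where $p_i$ is the conditional probability that $X_i=1$ and $h_2$ is binary entropy in bits. Since $h_2(p)^2\le4p(1-p)$, the expected number retired is $\mathbb E\sum_i2p_i(1-p_i)\ge\Delta^2n/2$. After $\ell$ rounds, then, $\Delta\le2/\ell$. Hence

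$$\mathrm{err}_\gamma(N)+\frac{2\ell}\lambda\ge\frac{1-R}2-\frac1\ell.$$

Take $\ell=\lceil\sqrt\lambda\rceil$. □

Some condition on $\lambda$ is necessary. Fix $R\in(0,1)$ and let $\lambda\to0$, which forces $n\to\infty$. There are codes of rate $R-o(1)$ with relative covering radius $h_2^{-1}(1-R)+o(1)$ (Cohen et al., 1997). Let the model store a codeword near the initial state, together with a table of up to $\sqrt\lambda\,n$ overwritten switches and their values. The table takes $o(n)$ bits, and the time after it overflows has discounted weight at most $e^{-1/\sqrt\lambda}$. The error is therefore at most Shannon's value $h_2^{-1}(1-R)+o(1)$. Every product model with $2^{Rn}$ states has error at least $(1-R)/2$, since at least $(1-R)n$ of its coordinates have a single state.

For the selection problem, consider a *dial*. It has $S=B=\mathbb Z_5$, an idle move, and a move that writes each value. The reward $r(s)(b)$ is half the cyclic distance from $s$ to $b$. With $\varepsilon=1/4$, the zero set of a safe profile is a point or an adjacent pair. A family of such profiles is closed exactly when the zero sets cover $\mathbb Z_5$, so $\kappa(M,1/4)=3$. By Theorem 5.3, $n$ dials need $3^{n(1-o(1))}$ states as $\lambda\to\infty$.

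However, $\mathbb Z_5^n$ can be covered by at most $2n(5/2)^n$ products of adjacent pairs, by choosing them at random (compare McEliece & Posner, 1971). Suppose we delete the writes, so that the dial is not communicating. Alternatively, take $m=n$ and delete the idle move. In either case these boxes are the states of a model at distance $1/4$ for every $\gamma$, while a product model still needs $3^n$ states. Neither requirement in Definition 2.1 can be dropped from Theorem 5.3.

## 7 Conclusion

For independent, communicating factors that can be left idle, approximating the factors separately is asymptotically optimal at long horizons, in both the shared-model and the selection problem. The required number of moves per factor depends on the list of factors and the accuracy, but not on how many factors there are.

Three limitations remain. The general threshold $\lambda_0$ rests on a compactness argument and on Lemma 4.4, and the proof gives no useful value for it. Proposition 6.1 leaves room for a polynomial bound. Our lower bounds also do not cover a model that has to predict only one fixed sum of the rewards, where the errors of different factors may cancel. Finally, when additional actions make the factors interact, we have lower bounds but no matching construction.

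## Appendix: Proof of Lemma 3.4

No nonempty subset of $U$ is $\theta$-closed. We can therefore list $U$ as $u_1,\dots,u_h$ and choose moves $a_j$ so that no distribution $\nu'$ on $\{u_j,\dots,u_h\}$ satisfies $T^{a_j}\nu'\le u_j+\theta$.

Put $\beta=\theta/16$ and $v_j=1-\beta^j$ for $0\le j\le h$. Let $\tilde u_j=u_j-\theta/4$ for $j\ge1$, and let $\tilde u_0$ be the constant vector $-1$. Define

$$g(u)=\max\Big\{\sum_jp_jv_j:\ p\text{ is a distribution on }\{0,\dots,h\},\ \sum_jp_j\tilde u_j\le u\Big\}.$$

The point mass at 0 is always feasible. The function $g$ is concave and nondecreasing, with values in $[0,1]$.

For (a) we may assume $\tau\le1$. If $p$ is feasible for $u+\tau$, mix it with the point mass at 0, giving the latter weight $\tau$. The mixture has mean at most $(1-\tau)(u+\tau)-\tau\le u$. So $g(u)\ge(1-\tau)g(u+\tau)\ge g(u+\tau)-\tau$.

For (b), let $\|u-u_j\|\le\theta/4$. Then $\tilde u_j\le u$, so $g(u)\ge v_j$. Suppose $T^{a_j}\nu\le u+\theta/4$. Draw $u'\sim\nu$, and then draw an index $l$ from an optimal distribution for $g(u')$. Thus $\mathbb E_\nu g=\mathbb Ev_l$. For each $s$, extending the optimal coupling of $(s',u')$ gives a coupling of $s'\sim P^{a_j}_s$ with $l$ such that

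$$\mathbb E\,\tilde u_l(s')\le\mathbb E\,u'(s')\le u_j(s)+\theta/2.$$

Let $\mu=\Pr[l<j]$, and let $\nu'$ be the law of $u_{\max(l,j)}$. Replacing $\tilde u_l$ by $u_{\max(l,j)}$ adds $\theta/4$ if $l\ge j$, and at most 2 otherwise. Hence $T^{a_j}\nu'\le u_j+3\theta/4+2\mu$. The choice of $a_j$ forces $\mu>\theta/8=2\beta$. Therefore

$$\mathbb E_\nu g\le1-\mu\beta^{j-1}\le1-2\beta^j=v_j-\beta^j\le g(u)-c.\qquad\square$$

## Appendix: Proof of Lemma 4.4

The vector $Y$ has bounded entropy per coordinate, so it cannot carry much information about every digit of the $t_i$. We find a digit about which it carries little.

Take $L=b^\ell$, with $b$ and $\ell$ chosen at the end. Regard each $t_i$ as a string of $\ell$ digits in base $b$, ordered lexicographically. Let $\tau^j_i$ be its first $j$ digits, and put

$$C_i^j=\big(\tau^j,(Y_l)_{l:\,\tau_l^j<\tau_i^j}\big),\qquad A_j=\sum_iH(Y_i\mid C_i^j).$$

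We must bound $A_\ell$. Since $C_i^j$ is a function of $C_i^{j+1}$, the sequence $A_j$ is nonincreasing, and it lies in $[0,n\log\sigma]$. Also $\sum_{j<\ell}I(\tau^{j+1};Y\mid\tau^j)\le n\log\sigma$. With $\xi=(2\log\sigma)/\ell$, some $j<\ell$ therefore satisfies

$$A_j-A_{j+1}\le\xi n,\qquad I(\tau^{j+1};Y\mid\tau^j)\le\xi n.\tag{10}$$

Write $\tau=\tau^j$ and $C_i=C_i^j$, and call the level sets of $i\mapsto\tau_i$ *blocks*. Let $f_i$ be digit $j+1$ of $t_i$. Let $J_i$ indicate that $f_i$ is the largest digit, an event of probability $1/b$. Put $X_i=Y_i$ if $J_i=0$, and let $X_i$ be a blank symbol otherwise. Finally, let $E_i=(X_l:l<i,\ \tau_l=\tau_i)$.

Condition on $\tau$. By the chain rule, the sum of $H(X_i\mid C_i,E_i)$ over a block is the entropy of $X$ on that block, given $Y$ on the earlier blocks. This is at most the corresponding entropy of $Y$, plus $H(J_i)$ for each member. Summing over the blocks gives

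$$\sum_iH(X_i\mid C_i,E_i)\le H(Y)+nH(J_1).$$

Since $H(Y_i\mid X_i)\le(\log\sigma)/b$, it follows that

$$\sum_iH(Y_i\mid C_i,E_i)\le H(Y)+n\,\omega(1/b).\tag{11}$$

It remains to remove the conditioning on $E_i$. The variable $C_i^{j+1}$ determines $J_i$, and when $J_i=1$ it also determines $E_i$. Hence

$$H(Y_i\mid C_i)-H(Y_i\mid C_i^{j+1})\ge I(Y_i;C_i^{j+1}\mid C_i,J_i)\ge\frac1bI(Y_i;E_i\mid C_i,J_i=1).\tag{12}$$

Put $\iota_i=I(f_i;Y,\tau,f_1,\dots,f_{i-1})$. The digits are independent of each other and of $\tau$, so $\sum_i\iota_i=I(\tau^{j+1};Y\mid\tau)\le\xi n$.

The triple $(Y_i,C_i,E_i)$ is a function of $(Y,\tau,f_1,\dots,f_{i-1})$. Its law given $J_i=1$ thus has divergence at most $b\iota_i$ from its unconditional law. By Pinsker's inequality, the total variation distance is at most $\sqrt{b\iota_i}$. Applying (8) to the two conditional entropies that make up the mutual information, we get

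$$I(Y_i;E_i\mid C_i)\le I(Y_i;E_i\mid C_i,J_i=1)+2\omega\big(\sqrt{b\iota_i}\big).$$

Sum over $i$, using (10), (12) and concavity, and add (11):

$$A_\ell\le A_j\le H(Y)+n\Big(\omega(1/b)+b\xi+2\omega\big(\sqrt{b\xi}\big)\Big).$$

Choose $b$ so that $\omega(1/b)\le\delta/2$. Then choose $\ell$ so that the other two terms sum to at most $\delta/2$. □

## References

Abel, D., Arumugam, D., Asadi, K., Jinnai, Y., Littman, M., & Wong, L. (2019). State abstraction as compression in apprenticeship learning. *AAAI*.

Aden-Ali, I., Han, Y., Nelson, J., & Yu, H. (2022). On the amortized complexity of approximate counting. arXiv:2211.03917.

Ancheta, T. (1978). Bounds and techniques for linear source coding (thesis abstract). *IEEE Transactions on Information Theory*, 24.

Arumugam, D., & Van Roy, B. (2022). Deciding what to model: Value-equivalent sampling for reinforcement learning. *NeurIPS*.

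Bacci, G., Bacci, G., Larsen, K. G., & Mardare, R. (2013). Computing behavioral distances, compositionally. *MFCS*.

Bacci, G., Bacci, G., Larsen, K. G., & Mardare, R. (2017). On the metric-based approximate minimization of Markov chains. *ICALP*.

Cohen, G., Honkala, I., Litsyn, S., & Lobstein, A. (1997). *Covering Codes*. North-Holland.

Desharnais, J., Gupta, V., Jagadeesan, R., & Panangaden, P. (2004). Metrics for labelled Markov processes. *Theoretical Computer Science*, 318.

Fan, K., Glicksberg, I., & Hoffman, A. J. (1957). Systems of inequalities involving convex functions. *Proceedings of the AMS*, 8.

Ferns, N., Panangaden, P., & Precup, D. (2004). Metrics for finite Markov decision processes. *UAI*. arXiv:1207.4114.

Givan, R., Dean, T., & Greig, M. (2003). Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 147.

Higgins, I., et al. (2018). Towards a definition of disentangled representations. arXiv:1812.02230.

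Kiefer, S., & Tang, Q. (2021). Approximate bisimulation minimisation. *FSTTCS*.

Li, Y., Nguyen, H. L., & Woodruff, D. P. (2014). Turnstile streaming algorithms might as well be linear sketches. *STOC*.

McEliece, R. J., & Posner, E. C. (1971). Hide and seek, data storage, and entropy. *Annals of Mathematical Statistics*, 42.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19.

Paull, M. C., & Unger, S. H. (1959). Minimizing the number of states in incompletely specified sequential switching functions. *IRE Transactions on Electronic Computers*, 8.

Raghavendra, P., & Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Rosas, F. E. (2026). Adaptive state-action abstractions via rate-distortion. arXiv:2606.06123.

Shannon, C. E. (1959). Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record*, 7.

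Winter, A. (2016). Tight uniform continuity bounds for quantum entropies. *Communications in Mathematical Physics*, 347.

Wu, Z., Wang, Z., & Deng, M. (2026). The cost of working memory in streaming mean estimation. arXiv:2610.39540.
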